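# When Crowdsourcing Meets Braess's Paradox: Long-Run Lower Bounds for Every Information Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

In the crowdsourced congestion game of Li and Duan (2023), the users who congest a path are also the only source of information about it. Li and Duan propose a disclosure mechanism with a stated price of anarchy of at most 2, and their simulations suggest that additional paths reduce the loss. We study what any information mechanism can achieve when cost is the long-run average of the latencies that users actually experience. We construct two-path networks, whose hazards never amplify congestion, in which every mechanism costs at least $4-o(1)$ times the optimum. The factor 4 is tight, up to an additive constant, for two-path networks with rare non-amplifying jams that clear completely and with no false alarms. The construction also gives a Braess paradox on parallel paths that no information mechanism can prevent. After adding independent copies of the risky path, every mechanism costs at least 3.14 times what myopic routing cost before. If hazards may amplify congestion, no constant guarantee is possible, even when mean latencies stay bounded.

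## 1 Introduction

A navigation platform learns about a road from the drivers it sends there, and those drivers delay the ones behind them. Li and Duan (2023) model this on a parallel network with one safe path and $N$ risky paths. They show that myopic routing has price of anarchy (PoA) at least $1/(1-\rho)$ for discount factor $\rho$. For their selective information disclosure (SID) mechanism they state the bound $1/(1-\rho/2)\le 2$. Their worst-case analysis uses two paths, and their simulated efficiency loss decreases with $N$. Li and Duan (2025) extend the bound of 2 to random arrivals and linear path graphs.

There are positive results in neighbouring models too. Recommendations can induce exploration when costs do not depend on traffic (Kremer, Mansour, and Perry 2014; Li, Courcoubetis, and Duan 2019). Meigs et al. (2020) study information provision in a repeated two-road game. For simultaneous arrivals, Li and Duan (2024a) state a PoA below $5/4$ that no informational mechanism improves. The negative result of Li and Duan (2024b) concerns returning users who remember their own observations. Here each user travels once and has no private information.

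We ask how far the guarantee of 2 can be improved by an arbitrary mechanism. In the long run it cannot even be met, because monitoring a path has a *fixed cost*. A jam is found only after enough users have entered it, and the delay they cause one another hardly depends on how fast they arrive. The average cost of a monitored path therefore rises as its traffic falls, and selfish users divert just enough traffic to make it unusable.

The underlying economics is that of the Downs–Thomson paradox (Downs 1962; Thomson 1977), in which a better road drains a transit line with economies of scale (Mohring 1972). Here the economies of scale arise from learning alone, and we show that the paradox survives every dynamic disclosure policy. In static nonatomic routing with increasing costs, by contrast, parallel networks are immune to the paradox of Braess (1968); see Milchtaich (2006).

Our contributions, all for the long-run average of actual latencies, are as follows.

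- *A lower bound of 4 (Section 4).* On two paths with non-amplifying hazards, every mechanism can be forced to lose a factor $4-o(1)$. With amplifying hazards, the loss can approach $1/(1-\alpha)$, where $\alpha$ is the safe path's coefficient.
- *A Braess paradox on identical parallel paths (Section 4).* Adding copies of the risky path can raise the cost by any factor below $\kappa=3.146\ldots$, the root of $\kappa-\ln\kappa=2$ above 1. This holds even if the small network is routed myopically and the large one uses the best mechanism.
- *A matching mechanism (Section 5).* For two-path networks with rare non-amplifying jams that clear completely and with no false alarms, random diversion costs at most 4 times the optimum plus a constant.

Proofs are in the appendices.

## 2 System Model

### 2.1 Congestion and Reports

We use the dynamics of Li and Duan (2023), with the latency added by one user as the unit. In each slot $t=0,1,\dots$ one user takes a path $\pi(t)\in\{0,\dots,N\}$ and pays $\ell_{\pi(t)}(t)$. Latencies start at zero and satisfy

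$$\ell_i(t+1)=\alpha_i(t)\,\ell_i(t)+\mathbf 1\{\pi(t)=i\}.\tag{1}$$

Path 0 is safe, with $\alpha_0(t)=\alpha\in(0,1)$. Put $A=1/(1-\alpha)$, so that $\ell_0(t)\le A$.

The coefficients of the risky paths are independent copies of a stationary Markov chain. It has a *clear* state $\alpha_L\in[0,1)$, a *hazard* state $\alpha_H\ge1$, and switching probabilities $q_{LH}$ and $q_{HL}$. A user on a risky path raises an *alarm* with probability $p_H$ in the hazard state and $p_L$ in the clear state. These reports are the only source of information about the chains.

### 2.2 Jam Networks

**Definition 1.** A *jam network* has $\alpha_L=0$, $\alpha_H=1$ and $p_L=0$. We write

$$p=p_H,\qquad \varepsilon=q_{LH},\qquad m=q_{HL},\qquad M=1/m,\qquad B=\varepsilon M^2 .$$

A *jam* is a maximal interval of hazard slots on one path.

Users queue up during a jam, and the queue disappears when the jam ends. If $V$ users enter a jam, they pay at least $\binom V2$ in total. A jam lasts $M$ slots on average, and the stationary hazard probability is $\bar x\le\varepsilon M$.

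## 3 Problem Formulations for Optimal and Obedient Policies

A *policy* chooses $\pi(t)$ from past routes, past reports and a random seed. Its cost is

$$C(\pi)=\limsup_{H\to\infty}\frac1H\sum_{t<H}\mathbb E\,\ell_{\pi(t)}(t).$$

Our lower bounds also hold for the $\liminf$. Let $C^*$ be the infimum over all policies. Let $C^{(m)}$ be the cost of the *myopic* policy, which minimizes the current user's expected latency given the history, with arbitrary tie-breaking.

**Definition 2.** A policy is *obedient* if, for all paths $i$ and $j$,

$$\limsup_{H\to\infty}\frac1H\sum_{t<H}\mathbb E\big[(\ell_i(t)-\ell_j(t))\mathbf 1\{\pi(t)=i\}\big]\le0 .$$

Let $C^{\rm ob}$ be the infimum of the costs of obedient policies.

This is the incentive constraint of a user who sees only a recommendation and holds stationary beliefs, as in the analysis of SID and in Iyer, Xu, and Zu (2023). If users best-respond to richer messages, the time or the history, their routes still satisfy it, since a user could always replace $i$ by $j$. Hence $C^{\rm ob}$ is a lower bound for every equilibrium of every information mechanism, and $C^*\le C^{\rm ob}\le C^{(m)}$. Summing over $i$ gives

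$$\limsup_{H\to\infty}\frac1H\sum_{t<H}\mathbb E\big[\ell_{\pi(t)}(t)-\ell_j(t)\big]\le0\qquad\text{for every }j.\tag{2}$$

For $N=1$, condition (2) is equivalent to obedience.

Our evaluation differs from that of Li and Duan in two ways. First, we use the long-run average for the social cost as well as for users' beliefs. For a fixed policy this corresponds to $\rho\to1$. Second, we use exact expectations under (1). Their recursion multiplies the mean coefficient by the mean latency, which omits the correlation between the two when hazards persist. Our results concern the latencies in (1), and we make no claim about that recursion at a fixed $\rho$.

## 4 Comparing Obedient Policies to the Social Optimum

We first bound the cost of one jam. For an interval of slots $J$ and an integer $U\ge0$, define

$$P_J=\varepsilon m(1-m)^{|J|-1},\qquad \psi(U)=\sum_{i=0}^{U-1}i(1-p)^i .$$

Consider a *window* of $T$ consecutive slots, numbered $0,\dots,T-1$. Call it *fresh* if all risky paths are clear in the preceding slot. Given the past and the seed, its *schedule* $\sigma$ is the route sequence that the policy uses if no alarm occurs in the window. Let $\sigma_j(J)$ count the scheduled visits to path $j$ during $J$.

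**Lemma 1.** *In a jam network, condition on the past and the seed at the start of a fresh window.*

1. *With probability at least $1-N\varepsilon T$, there is no jam in the window and the routes are $\sigma$.*
2. *For $J\subseteq[0,T-2]$, let $E_{j,J}$ be the event that $J$ is a jam on path $j$ and is the only jam in the window. Then $(1-N\varepsilon T)P_J\le\Pr(E_{j,J})\le P_J$.*
3. *If $V$ users enter that jam, then $\mathbb E\big[\binom V2\,\big|\, E_{j,J}\big]\ge\psi(\sigma_j(J))$.*

Since $\psi(\infty)=(1-p)/p^2$, a steadily used path with rare, long jams costs about $\varepsilon/p^2$ per slot. This is the fixed cost of monitoring.

To exploit it, let $\theta\to\infty$ be an integer and set

$$K=\theta^{12},\qquad n=1/p=K^{12},\qquad M=K^{13},\qquad\varepsilon=K^{-23}.\tag{3}$$

Then $\varepsilon n^2=K$, $M=Kn$, $B=K^3$ and $\bar x\le K^{-10}$. Write $\mathcal G(N,A)$ for the jam network with these parameters, $N$ risky paths and $\alpha=1-1/A$.

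**Proposition 1.** *In $\mathcal G(1,K^3)$, $C^{(m)}\le(1+o(1))K$. Consequently $C^*\le(1+o(1))K$ in $\mathcal G(N,A)$ whenever $N\ge1$ and $1<A\le K^3$.*

We now improve this network in two ways. The first makes the safe path drain faster.

**Theorem 1.** *Fix $\beta\in(1,4)$. In $\mathcal G(1,\beta K)$, $C^{\rm ob}\ge(\beta-o(1))K$. Hence no information mechanism guarantees a ratio below 4 on two-path jam networks.*

To see where 4 comes from, suppose that a share $x$ of the users takes the safe path, whose latency is then $xA$. The remaining users share the fixed cost $K$. They obey only if $K/(1-x)\le xA$, which requires $A\ge4K$. The proof shows that adapting to reports and varying the shares over time do not help.

The second improvement adds paths.

**Theorem 2.** *Let $\kappa>1$ solve $\kappa-\ln\kappa=2$, and fix $\beta\in(1,\kappa)$. In $\mathcal G(\lceil K^2/\beta\rceil,K^3)$, $C^{\rm ob}\ge(\beta-o(1))K$. Thus adding identical risky paths to $\mathcal G(1,K^3)$ multiplies both $C^{(m)}$ and $C^{\rm ob}$ by at least $\beta-o(1)$.*

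Many lightly used paths act together like a safe path with $A=B/N$, because their jams are almost never detected. Their congestion lasts as long as a jam does, so the platform can gain by monitoring in bursts. Accounting for such bursts replaces 4 by $\kappa$.

Both theorems use the smallest permitted value of $\alpha_H$. Larger values rule out every constant.

**Proposition 2.** *For every $\alpha\in(0,1)$ and $\delta>0$, there is a two-path network with perfect reports and $\alpha_H>1$ in which mean latencies are bounded under all policies, $C^*\le1+\delta$, and $C^{\rm ob}\ge(1-\delta)/(1-\alpha)$.*

Myopic routing never costs more than $1/(1-\alpha)$, so information design gains essentially nothing in these networks.

## 5 Random Diversion Mechanism

Consider a jam network with $N=1$. We call its jams *rare* if

$$\varepsilon M\le\tfrac13(A+B)^{-3}.\tag{4}$$

For given $A$ and $B$, this says that the hazard probability is small enough. The networks of Theorem 1 satisfy (4) for large $K$.

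Put $T=\lceil A^2+(1+B)M\rceil$, and let $\sigma\in\{0,1\}^T$ minimize

$$\Lambda(\sigma)=\frac1T\Big[\sum_{0\le s<t<T}(1-\sigma_s)(1-\sigma_t)\alpha^{t-s-1}+\sum_{J\subseteq[0,T-2]}P_J\,\psi\Big(\sum_{t\in J}\sigma_t\Big)\Big].$$

**Definition 3 (Random diversion).** Fix $y_0,y_1\ge0$ with $y_0+y_1\le1$, and divide time into windows of length $T$. Each user is independently *diverted* to path $j$ with probability $y_j$, and is otherwise *guided*. A guided user in slot $t$ of a window is sent to path 1 if $\sigma_t=1$ and nobody has raised an alarm in this window. Otherwise he is sent to path 0. Users are told only their path.

Splitting users at random is also the first step of the mechanism of Li and Duan (2024a). Here the diverted users raise the latency of whichever path would otherwise tempt the guided ones.

**Theorem 3.** *In every two-path jam network satisfying (4), some random diversion mechanism is obedient and costs at most $4C^*+O(1)$, where the additive constant is absolute.*

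The costs in Theorem 1 tend to infinity, so 4 cannot be replaced by a smaller factor, whatever the additive constant.

## 6 Conclusion

Learning from users gives a path economies of scale. As a result, a faster safe path or additional parallel paths can raise the long-run cost under every information mechanism. For two-path jam networks with rare jams, the best possible factor is exactly 4. We have not determined whether 4 remains an upper bound with false alarms, frequent jams or more paths, or whether $\kappa$ is the largest factor obtainable by adding identical paths.

## Appendix A. Proof of Lemma 1 and Common Estimates

**Proof of Lemma 1.** Staying clear for up to $NT$ transitions has probability at least $1-N\varepsilon T$. The transitions that start, continue and end the jam $J$ have probability product $P_J$. There are no false alarms, so parts 1 and 2 follow.

On $E_{j,J}$ the policy follows $\sigma$ until the first alarm. Hence $\Pr(V>i\mid E_{j,J})\ge(1-p)^i$ for $i<\sigma_j(J)$. Part 3 follows from $\binom V2=\sum_i i\,\mathbf 1\{V>i\}$. ∎

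**Pairs of users.** In a jam network, a visit to a risky path in slot $s$ adds 1 to its latency in slot $t>s$ exactly when all slots strictly between them are hazardous. Suppose that $s$ and $t$ form such a pair but do not lie in a common jam. Then either $s$ is the last clear slot before $t$, or $t$ is the first clear slot after $s$. This gives the following fact.

> **(P)** Counting only pairs within a common jam omits, on average, at most two pairs per slot on each path.

**The fixed cost.** For the rest of this appendix and in Appendices C and D, assume (3) and $N\le K^2$. All $o(\cdot)$ terms are uniform over policies. Divide time into windows of length $T=\theta^2M$, and windows into *blocks* of length $\tau=M/\theta$. Then $N\varepsilon T=o(1)$, and each window after the first is fresh with probability $1-o(1)$.

In a fresh window, call a risky path *heavy* if $\sigma$ visits it more than $n/\theta^2$ times, and *light* otherwise. There are at most $\theta^4K$ heavy paths. Call a block, and each of its slots, *busy* if $\sigma$ makes at least $M/\theta^2$ visits to heavy paths in that block. Let $d(t)$ be the distance from $t$ to the first busy slot at or after $t$ in the window, or $\infty$ if there is none. Put

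$$Z=\sum_{t=0}^{T-1}(1-m)^{d(t)},$$

and put $Z=0$ in windows that are not fresh. At most $Z$ slots are busy, and at most $T/\theta$ scheduled visits to heavy paths lie outside busy blocks.

**Lemma 2.** *In a fresh window, the conditional expected sum of $\binom V2$ over the jams on heavy paths that lie in the window is at least $KZ-o(KT)$.*

*Proof.* Let $U_j$ be the number of scheduled visits to heavy path $j$ in one busy block. We claim that $\sum_j\psi(U_j)\ge(1-o(1))n^2$. This is immediate if some $U_j\ge n\ln\theta$. Otherwise $\psi(U_j)\ge\theta^{-2}\binom{U_j}2$ for every $j$, and Cauchy–Schwarz gives

$$\sum_jU_j^2\ge\frac{(M/\theta^2)^2}{\theta^4K}=\theta^4n^2 .$$

Since $\sum_jU_j\le M=o(n^2)$, the claim holds in this case too.

For each $t$ with $d(t)<\infty$, consider the intervals that start at $t-\tau$ and contain $t+d(t)+\tau$. Each contains a busy block, and their weights $P_J$ sum to $\varepsilon(1-m)^{d(t)+2\tau}$. Over all $t$, those not contained in $[0,T-2]$ have total weight at most $\varepsilon(\tau+M)$. By Lemma 1 and the monotonicity of $\psi$, the expected sum is at least

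$$(1-o(1))\,\varepsilon n^2Z-\varepsilon n^2(\tau+M)=KZ-o(KT).\qquad∎$$

## Appendix B. Proof of Proposition 1

Put $W=KM$, and let $L(s)$ be the conditional expectation of $\ell_1(s)$ given the history. Let $D_s$ be the number of consecutive hazard slots ending at $s-1$. Let $U_s(d)$ count the visits to path 1 in $[s-d,s)$. Then $\ell_1(s)\le1+U_s(D_s)$.

Call $t>2W$ *typical* if both of the following hold:

- No alarm occurred in $[t-2W,t)$.
- For every $s\in[t-W,t]$, the conditional expectation of $D_s\mathbf 1\{D_s>W\}$ given the history at $s$ is at most 1.

We have $\mathbb E[D_s\mathbf 1\{D_s>W\}]\le(W+M)e^{-K}$. By Markov's inequality, $t$ fails to be typical with probability at most

$$\bar x+2\varepsilon W+(W+1)(W+M)e^{-K}=O(K^{-9}).$$

A myopic user's conditional expected cost is at most $A=K^3$, so atypical times contribute $o(1)$.

Let $t$ be typical, $s\in[t-W,t]$ and $1\le d\le W$. Compare each hidden trajectory having $D_s=d$ with the trajectory obtained by making those $d$ slots clear. This map is injective. Bayes' rule therefore bounds the conditional probability of $D_s=d$ by $\varepsilon(1-m)^{d-1}(1-p)^{U_s(d)}(1-\varepsilon)^{-d}$. Hence

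$$L(s)\le2+(1+o(1))\,\varepsilon\sum_{d=1}^W(1-m)^{d-1}\,U_s(d)(1-p)^{U_s(d)}.\tag{5}$$

Since $U(1-p)^U\le n/e$ and $\varepsilon Mn=K^2$, this gives $L(s)\le K^2$ for large $K$.

Thus the users in $[t-W,t]$ take path 0 only when $\ell_0\le K^2$. If $k$ of them do so within $A$ consecutive slots, the last sees latency at least $(k-1)\alpha^A\ge(k-1)/4$. So $k\le5K^2=5A/K$, and

$$(1-5/K)d-A\le U_t(d)\le d\qquad(d\le W).$$

Substituting into (5) and using $Ap=o(1)$ gives

$$L(t)\le2+(1+o(1))\,\varepsilon\sum_{d\ge1}d(1-p)^{(1-5/K)d}=(1+o(1))K .$$

This proves the first claim. A planner can reproduce these routes when there are more paths or when $\alpha$ is smaller, and no user's latency increases. ∎

## Appendix C. Proof of Theorem 1

Averages are taken over the first $H$ slots, with $H$ large after $K$ is fixed. Let $u(t)=\mathbf 1\{\pi(t)=1\}$. Squaring (1) gives

$$2\alpha u(t)\ell_0(t)+\ell_0(t+1)^2-\ell_0(t)^2\le2\alpha\ell_0(t)-(1-\alpha^2)\ell_0(t)^2+1\le\frac1{1-\alpha^2}.$$

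Since $A=\beta K=o(\tau)$, the sum of $u(t)\ell_0(t)$ over any block is at most $(1+o(1))\tau\beta K/4$.

With probability $1-o(1)$, a window is fresh and follows its schedule. Such a window has only $o(T)$ risky users outside busy blocks. In each window, therefore,

$$\mathbb E\sum_tu(t)\le\mathbb EZ+o(T),\qquad\mathbb E\sum_tu(t)\ell_0(t)\le\frac{\beta K}4\,\mathbb EZ+o(KT).$$

By Lemma 2,

$$\mathbb E\sum_tu(t)\big(\ell_1(t)-\ell_0(t)\big)\ge\Big(1-\frac\beta4\Big)K\,\mathbb EZ-o(KT).$$

Obedience forces the average of $\mathbb EZ$ over windows to be $o(T)$. The expected share $r$ of risky users is thus $o(1)$.

By (1), the average of $\mathbb E\ell_0$ is $A(1-r)$, up to a term that vanishes with $H$. The slots with risky users account for at most $Ar$ of this. So the cost is at least $A(1-2r)-o(1)=(\beta-o(1))K$. Proposition 1 gives the ratio. ∎

## Appendix D. Proof of Theorem 2

Put $\nu=1/\kappa$. Since $\beta\nu<1$, we can fix $\mu>0$ with

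$$\mu\ge\beta+\beta(1+\mu)\nu.\tag{6}$$

Fix an obedient policy and a large horizon. We may assume that the average cost is at most $4K$.

If $k$ users take path 0 within $A=K^3$ consecutive slots, they pay at least $k(k-1)/8$. By convexity, the expected share of safe users is $O(1/K)$. By Lemma 1, schedules contain $o(T)$ safe slots on average over windows. The error terms below are understood on this average.

**Step 1: assigning a score to each jam.** A jam $J=[a,b]$ entered by $V$ users has score

$$Y=(1+\mu)\binom V2-\frac\mu N\sum_{\text{visits }s\in J}(b-s).$$

By (2), the cost is asymptotically at least the average of $(1+\mu)\ell_{\pi(t)}(t)-\frac\mu N\sum_{j\ge1}\ell_j(t)$. By (P), this is at least the expected total score per slot minus $2\mu$. It suffices to show that the jams starting in a window have expected total score at least $\beta KT-o(KT)$.

Minimizing $\binom V2-\mu V|J|/N$ over $V$ shows that

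$$Y\ge\mu\binom V2-g(J),\qquad\text{where } g(J)=(1+\mu|J|/N)^2.\tag{7}$$

Call a jam *quiet* if it lies on a light path $j$ in a fresh window, $E_{j,J}$ holds, and it raises no alarm. Given a fresh window and a light path, each $J\subseteq[0,T-2]$ is a quiet jam with probability between $(1-o(1))P_J$ and $P_J$. This is because at most $n/\theta^2$ users are scheduled to enter it.

In expectation, at most $N\varepsilon T$ jams start in a window. All but $o(N)$ paths are light, and $\sum_{J\subseteq[0,T-2]}P_J\ge\varepsilon(T-M)$. So only $o(N\varepsilon T)$ of these jams are not quiet.

Jam lengths are geometric, so $g$ has second moment $O((M/N)^4)$. By Cauchy–Schwarz, the expected sum of $g$ over the jams that are not quiet is $o(N\varepsilon T\,M^2/N^2)=o(KT)$. By (7) and Lemma 2, these jams have expected total score at least

$$\mu K\,\mathbb EZ-o(KT).\tag{8}$$

**Step 2: the quiet jams.** Condition on a fresh window. Let $e_t$ indicate that $\sigma$ uses a light path in slot $t$, and define

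$$r_t=1-e_t,\qquad w_0=0,\qquad w_{t+1}=(1-m)w_t+me_t .$$

A quiet jam receives exactly its scheduled visits. Let $Y_{j,J}$ be its score. Since $Y_{j,J}\ge-g(J)$ and $N\sum_{J\subseteq[0,T-2]}P_Jg(J)=O(KT)$, the quiet jams have expected total score at least

$$(1-o(1))\sum_{J\subseteq[0,T-2]}P_J\sum_{j\text{ light}}Y_{j,J}-o(KT).$$

Cauchy–Schwarz over the light paths gives

$$\sum_{j\text{ light}}Y_{j,J}\ge\frac1N\sum_{\substack{s,t\in J\\ s<t}}e_s\big((1+\mu)e_t-\mu\big)-\frac{(1+\mu)|J|}2 .$$

The last term contributes $O(\varepsilon MT)=o(T)$.

The intervals of $\mathbb Z$ that contain both $s$ and $t$ have total weight $\varepsilon M(1-m)^{t-s}$. For $s<t$ in the window, those not inside $[0,T-2]$ contain slot $-1$ or slot $T-1$. Including them changes the sum by $O(\varepsilon M^3/N)=o(KT)$. Since $\varepsilon M^2/N=(1+o(1))\beta K$, the quiet jams contribute at least

$$\beta K\sum_{t<T}w_t\big(1-(1+\mu)r_t\big)-o(KT).\tag{9}$$

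Outside busy blocks, $r_t=1$ in only $o(T)$ slots. Therefore

$$\sum_tw_t\ge\sum_te_t-M\ge T-Z-o(T).\tag{10}$$

**Step 3: the gain from bursts.** We show that

$$\sum_tr_tw_t\le\nu Z+o(T).\tag{11}$$

Set $r_t=0$ outside busy blocks and recompute $w$. This can only increase $w$, and it removes $o(T)$ terms of size at most 1. So it suffices to prove (11) for the modified sequences.

Define

$$\varphi(w)=\int_0^w(1-\nu/v)^+\,dv .$$

This function is convex and nonnegative, and its derivative is $\kappa$-Lipschitz. By the choice of $\kappa$, $\varphi(1)=1-\nu-\nu\ln\kappa=\nu$.

For $r\in\{0,1\}$ and $w\in[0,1]$,

$$rw+\varphi'(w)(1-r-w)\le\nu .$$

Indeed, for $r=1$ the left side is $\min\{w,\nu\}$. For $r=0$ it is at most $(1-\sqrt\nu)^2$, which is at most $\nu$ because $\nu\ge1/4$. In each busy slot we thus have

$$r_tw_t+M\big(\varphi(w_{t+1})-\varphi(w_t)\big)\le\nu+\kappa m .$$

Next consider a maximal run of $k$ non-busy slots that is followed by a busy slot, and put $q=(1-m)^k$. The run moves $w$ to $qw+1-q$. By convexity, $M\varphi$ increases by at most $\nu M(1-q)$. The same run contributes $(1-m)M(1-q)$ to $Z$.

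Summing up to the last busy slot gives $\sum_tr_tw_t\le\nu Z/(1-m)+\kappa mT$, which proves (11).

**Step 4: combining the bounds.** By (8)–(11), the expected total score per window is at least

$$\beta KT+K\big(\mu-\beta-\beta(1+\mu)\nu\big)\mathbb EZ-o(KT).$$

By (6), this is at least $\beta KT-o(KT)$. The comparison with $\mathcal G(1,K^3)$ follows from Proposition 1 and $C^{\rm ob}\le C^{(m)}$. ∎

## Appendix E. Proof of Proposition 2

Let $W$ be a positive integer, $\zeta=2^{-1/W}$ and $G=4A^2$. Take

$$\alpha_L=0,\quad\alpha_H=G/\varepsilon,\quad q_{LH}=\varepsilon,\quad1-q_{HL}=\zeta/\alpha_H,\quad p_H=1,\quad p_L=0 .$$

Each slot is hazardous with probability at most $\varepsilon$. The product of $d\ge1$ consecutive coefficients has mean $G\zeta^{d-1}$ given that the preceding slot is clear, and at most this mean unconditionally. Hence $\mathbb E\ell_1(t)\le1+G/(1-\zeta)$ under every policy.

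**Obedient policies.** Consider a maximal run of $R$ consecutive risky users. The safe latencies during the run sum to at most $A^2$, and each user after the first pays at least 1.

Call the run *early* if the previous risky user reported a clear state and at most $W$ slots lie between that user and the run. The first user of an early run has conditional expected latency at least $G/2=2A^2$. In expectation, therefore, a run contributes at least $R-2A^2\,\mathbf 1\{\text{not early}\}$ to the sum of $\ell_1-\ell_0$ over risky users.

Runs that are not early have frequency at most $1/W+\varepsilon$. Obedience thus bounds the risky share by $r\le2A^2(1/W+\varepsilon)$. As in Appendix C, the cost is at least $A(1-2r)$.

**The optimum.** Use path 1, except for $W'$ slots after each alarm. A risky user who directly follows a clear report pays 1. A user who returns after a pause pays only for visits more than $W'$ slots old. Hence

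$$C^*\le1+\frac{G\zeta^{W'-1}}{1-\zeta}+\varepsilon W'A .$$

Choose $W$ large, then $W'$ large, and then $\varepsilon$ small. ∎

## Appendix F. Proof of Theorem 3

Since $T\le3M(A+B)^2$, condition (4) gives

$$\varepsilon T(A+B)\le1.\tag{12}$$

Write $\Lambda=\Lambda(\sigma)$. The all-safe word shows that $\Lambda\le A$. Applying Lemma 1 in each window gives

$$C^*\ge(1-\bar x)(1-\varepsilon T)\Lambda\ge\Lambda-2.\tag{13}$$

Fix $y=(y_0,y_1)$ and put $x=y_0+y_1$. Let $u_j(t)$ and $z_j(t)$ indicate a guided and a diverted user on path $j$, respectively. For flows $f$ and $h$, let $\langle f,h\rangle$ be the long-run average over $t$ of

$$\sum_{j=0}^1\sum_{s<t}\mathbb E\Big[f_j(s)\,h_j(t)\prod_{s<k<t}\alpha_j(k)\Big].$$

We also regard $y$ as a constant flow. Let $c$ be the mechanism's cost and $\bar\ell_j$ the long-run mean latency of path $j$. The mechanism restarts in every window, so these averages are uniformly convergent series of polynomials in $y$. In particular, they exist and are continuous in $y$.

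Diversion is independent of the past and of the chain, so

$$c=\langle u,u\rangle+\langle z,u\rangle+y\cdot\bar\ell,\qquad y\cdot\bar\ell=\langle u,y\rangle+\langle y,y\rangle.\tag{14}$$

**Step 1: $\langle u,u\rangle\le\Lambda+O(1)$.** Consider path 0 in one window.

- If there is no alarm, the pairs inside the window contribute at most the first sum in $\Lambda$.
- Pairs that begin in earlier windows contribute at most $A^2\le T$.
- An alarm has probability at most $\bar x+\varepsilon T\le2\varepsilon T$. By (12), this case contributes at most $2\varepsilon T\cdot AT\le2T$.

On path 1, by (P), it suffices to count pairs within jams. An interval $J\subseteq[0,T-2]$ is a jam with probability at most $P_J$. At most $\sum_{t\in J}\sigma_t$ guided users enter it, and none does so after an alarm. The expected number of guided pairs in it is therefore at most $\psi(\sum_{t\in J}\sigma_t)$.

Every other jam contains the last slot of some window. Per window, such jams contribute at most

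$$\sum_{D\ge1}D\,\varepsilon m(1-m)^{D-1}\frac{D^2}2\le3\varepsilon M^3\le3T .$$

**Step 2: $\langle z,u\rangle\le\langle u,y\rangle+O(1)$.** On path 0, replace $u_0(t)$ by the indicator that user $t$ is guided and $\sigma_t=0$. By (12), this lowers the left side by at most 2. The new indicator is independent of earlier diversions and is at most $u_0(t)$. What remains is thus at most $y_0A$ times the average of $\mathbb Eu_0$, which is the contribution of path 0 to $\langle u,y\rangle$.

On path 1 we again count pairs within jams. Given the whole chain,

$$\mathbb E[u_1(t)\mid\text{chain}]=(1-x)\sigma_t\prod_k(1-p\gamma_k),\qquad\gamma_k=y_1+(1-x)\sigma_k,\tag{15}$$

where $k$ runs over the hazard slots of the window before $t$. Conditioning on $z_1(s)=1$ at most replaces $\gamma_s$ by 1, which cannot increase (15).

Extend the stationary chain to negative times. Let $\mathcal H$ be the event that $t$ is hazardous, and let $a$ be the number of earlier slots in its jam. The contribution of slot $t$ to $\langle z,u\rangle$ is then at most $y_1\mathbb E[a\,u_1(t);\mathcal H]$.

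Let $f(a)$ be the value of (15) when the product is restricted to the current jam. It is nonincreasing in $a$ and is at least (15). The two agree unless an earlier jam meets the window.

A stationary two-state chain is reversible. So, given $\mathcal H$, the age $a$ has mean $M-1$. Given $a$ as well, an earlier jam meets the window with probability at most $\varepsilon T$. Since $a$ and $f(a)$ have nonpositive covariance given $\mathcal H$,

$$\mathbb E[a\,u_1(t);\mathcal H]\le(M-1)\,\mathbb E[f(a);\mathcal H]\le(M-1)\,\mathbb E[u_1(t);\mathcal H]+M\bar x\,\varepsilon T .$$

The last term is at most $B\varepsilon T\le1$. The jam continues after $t$ for $M-1$ slots on average, independently of $u_1(t)$. Hence $y_1$ times the average of the first term is at most the contribution of path 1 to $\langle u,y\rangle$.

**Step 3: choosing $y$.** Let $c_0$ be the minimum of $\langle v,v\rangle$ over probability vectors $v$. This form is diagonal with positive coefficients, so its minimizer equalizes the two mean latencies. Diverting every user according to the minimizer is therefore obedient and costs $c_0$. Also, $\langle y,y\rangle\ge x^2c_0$ for every $y$.

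Let $\mathcal D=\{y\ge0:y_0+y_1\le1/2\}$. By Brouwer's theorem, the map

$$y\mapsto\operatorname{Proj}_{\mathcal D}\big(y+(c-\bar\ell_0,\;c-\bar\ell_1)\big)$$

has a fixed point $y$. This point maximizes $\sum_jy'_j(c-\bar\ell_j)$ over $y'\in\mathcal D$, with $c$ and $\bar\ell$ evaluated at $y$. Comparing with $y'=0$ gives $y\cdot\bar\ell\le xc$. If $x<1/2$, then also $c\le\bar\ell_j$ for both $j$, so the mechanism is obedient.

By (13), (14) and Steps 1 and 2,

$$c\le C^*+2\,y\cdot\bar\ell-\langle y,y\rangle+O(1),$$

and hence

$$(1-2x)\,c+x^2c_0\le C^*+O(1).$$

If $x=1/2$, this says that $c_0\le4C^*+O(1)$. If $x<1/2$, both mechanisms are obedient, and the left side is at least $(1-x)^2\min\{c,c_0\}\ge\frac14\min\{c,c_0\}$. In either case, some obedient random diversion mechanism costs at most $4C^*+O(1)$. ∎
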